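\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Generator Crowding and the Exactness of the Union Bound in LP and
ML Decoding over the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study by how much the union bound $U$ exceeds the error probability $P$ of
Linear Programming (LP) and Maximum-Likelihood (ML) decoding of binary linear
codes over the Gaussian channel. The generators of the fundamental cone, or the
codewords in the ML case, are regarded as a signal set of their own, used at one
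quarter of the signal-to-noise ratio (SNR). For every parity-check matrix, we
bound $P/U$ from both sides by the probability of decoding this signal set
correctly. The two bounds meet, up to a vanishing SNR shift, whenever $P\to0$ and
$\ln(U/P)$ is negligible compared with the smallest pairwise error exponent.
There are three consequences. First, ML decoding of every binary linear code
satisfies $P(4s)\ge(1-2P(s))\,U(4s)$ at every SNR $s$. The union bound is thus
asymptotically exact 6~dB above any SNR at which $P\to0$, and the factor 4 is
optimal. Second, for LP decoding with $P\to0$, the pseudo-weights and angles of
the generators give a sufficient and a necessary condition for asymptotic
exactness, which differ by an optimal factor of two. Third, for Hamming codes of
length $n$ with no redundant checks, we find all minimal-weight generators and
show that the LP union bound becomes exact only at SNR $n^{2+o(1)}$.
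\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ver} an Additive White Gaussian Noise (AWGN) channel, the error
event of the Linear Programming (LP) decoder \cite{FWK} is a union of
half-spaces, one for each generator of the \emph{fundamental cone}
\cite{VK,CS}. The same holds for the Maximum-Likelihood (ML) decoder, with
codewords in place of generators. The \emph{Union Bound} (UB) $U$ adds the
probabilities of these half-spaces, and it is routinely used as an estimate of
the error probability $P$. We call it \emph{asymptotically exact}, along a
sequence of codes and Signal-to-Noise Ratios (SNRs), if $P/U\to1$.

For LP decoding of High-Density Parity-Check (HDPC) codes the estimate is poor
\cite{LB}. Gidon and Be'ery \cite{GB} attributed this to crowding. They measured
the angles between generators, found them to be far smaller than those between
codewords, and recovered part of the loss by Hunter's inequality \cite{Hunter}.
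They also raised the problem of locating the dominant LP error events. Their work
leads to three questions. Which quantity measures the loss of the UB? When do the
angles force a loss? And is ML decoding always protected from it?

For a fixed code, $P/U\to1$ as the SNR grows. The difficulty is to say when this
happens, uniformly over codes. Gallager \cite{Gal73} proved exponential tightness
for the average random code. For individual codes, there are lower bounds from
disjoint parts of the error events \cite{Swaszek} and from de Caen's inequality
\cite{deCaen,Seguin,CM}. Barg and McGregor \cite{BM,Barg} and Burnashev
\cite{Burnashev} gave conditions under which the UB has the correct exponent. For
lattices, Chung \emph{et al.} \cite{CDLP} bounded $P$ from below by a union-type
sum evaluated at four times the SNR. That result limits the horizontal distance
between the two curves, whereas our subject is their ratio.

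In this paper we let the generators form a signal set of their own, the
\emph{generator code}, which is used at one quarter of the SNR.
Theorem~\ref{thm:main} bounds $P/U$ from both sides by the probability of
decoding this code correctly. Its error terms involve neither the length nor the
number of generators. The bounds meet, up to a vanishing SNR shift, if $P\to0$
and $\ln(U/P)$ is negligible compared with the smallest pairwise error exponent.
Correction factors of a similar form are known for high excursions of Gaussian
fields with a regular local structure \cite{Pickands,SY}. No such structure is
assumed here. The distribution that we place on the error events is the one used
for sampling in \cite{KLM}.

In ML decoding the generator code is a part of the code itself. This gives
\begin{equation}\label{eq:intro}
(1-2P(s))\,U(4s)\le P(4s)\le U(4s)
\end{equation}
for every binary linear code and every SNR $s$. Hence the UB is asymptotically
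exact 6~dB (a factor of 4) above any SNR at which $P\to0$. No smaller margin
works for all codes.

For LP decoding with $P\to0$, we obtain a sufficient and a necessary condition
for asymptotic exactness in terms of pseudo-weights and angles. They differ by a
factor of two in one constant, and both constants are optimal. Finally, we treat
the Hamming codes with no redundant checks, which include two of the test codes
of \cite{GB}. Their LP decoder is reliable at SNR $2\ln n$, but its UB becomes
exact only at SNR $n^{2+o(1)}$. Thus \eqref{eq:intro} has no LP counterpart with
any fixed margin.

Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:loss} proves the main
theorem and \eqref{eq:intro}. Sec.~\ref{sec:angles} gives the angle criterion and
an improved LP union bound. Sec.~\ref{sec:hamming} locates the dominant error
events of Hamming codes. Sec.~\ref{sec:discussion} discusses the results, and
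Sec.~\ref{sec:conclusions} concludes.

\section{Preliminaries and Definitions}\label{sec:prelim}

\subsection{ML and LP Decoding}

Consider a binary linear code of length $n$ and rate $R>0$, with parity-check
matrix $H$. We call $s\triangleq2RE_b/N_0$ the SNR. After scaling, a codeword $x$
is received as $y=\sqrt s\,(1-2x)-z$, where $z$ is a standard Gaussian vector in
$\R^n$. The fundamental cone $\K(H)$ consists of the vectors $\omega\in\R^n$ with
\begin{equation}\label{eq:cone}
\omega\ge0,\qquad \omega_i\le\sum_{l\ne i}H_{jl}\,\omega_l
\quad\text{whenever }H_{ji}=1 .
\end{equation}
Its \emph{generators} are obtained by choosing one vector on each extreme ray.
The \emph{pseudo-weight} of a nonzero $\omega\ge0$ is
$w_p(\omega)\triangleq\|\omega\|_1^2/\|\omega\|_2^2$.

For both decoders we may assume that $x=0$. The LP decoder then fails if and only
if $\ip{\omega}{y}\le0$ for some generator $\omega$ \cite{FWK,VK,CS}. The ML
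decoder fails if and only if this holds for some nonzero codeword.

To treat both cases, as well as subgroups of generators, let
$\omega_1,\dots,\omega_M$ be any nonzero vectors of $\R_+^n$, no two of them
proportional. Put
\[
u_a\triangleq\frac{\omega_a}{\|\omega_a\|_2},\qquad
t_a\triangleq\sqrt{s\,w_p(\omega_a)},\qquad
f_a\triangleq t_au_a,\qquad t\triangleq\min_a t_a .
\]
The pairwise error event of $\omega_a$ is $E_a\triangleq\{\ip{u_a}{z}\ge t_a\}$,
and
\[
P\triangleq\Pr\Bigl(\bigcup_aE_a\Bigr),\qquad U\triangleq\sum_aQ(t_a).
\]
Here $Q=1-\Phi$, and $\Phi$ and $\varphi$ are the distribution function and the
density of a standard Gaussian variable $\xi$. The smallest pairwise error
exponent is $t^2/2$. Since $P\ge Q(t)$, the condition $P\to0$ implies
$t\to\infty$.

If $\theta_{ab}$ is the angle between $\omega_a$ and $\omega_b$, then
\begin{equation}\label{eq:dist}
d_{ab}^2\triangleq\|f_a-f_b\|_2^2=t_a^2+t_b^2-2t_at_b\cos\theta_{ab}.
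\end{equation}
These distances are therefore determined by the SNR, the pseudo-weights and the
\emph{angle graph} of \cite{GB}, the complete graph with edge costs
$\theta_{ab}$.

\subsection{Gaussian Inequalities}

For real $v$, the \emph{overshoot} $\rho_v$ is the variable $\xi-v$ conditioned
on $\xi\ge v$. For $r\ge0$,
\begin{equation}\label{eq:over}
\Pr(\rho_v\ge r)=\frac{Q(v+r)}{Q(v)}\le e^{-vr-r^2/2}.
\end{equation}
Thus $\E\rho_v\le1/v$ and $\E\rho_v^2\le2/v^2$ when $v>0$. Since $Q$ is
log-concave, $\rho_v$ decreases stochastically as $v$ increases.

We use two standard forms of Gaussian concentration \cite{Ledoux}. If
$h:\R^n\to\R$ is $L$-Lipschitz and $h(z)$ has median $h_0$, then for all $r\ge0$,
\begin{equation}\label{eq:conc}
\Pr\bigl(h(z)<h_0-Lr\bigr)\le Q(r),\qquad
\E e^{rh(z)}\le e^{r\E h(z)+r^2L^2/2}.
\end{equation}

\section{The Loss of the Union Bound}\label{sec:loss}

In this section we express $P/U$ through an auxiliary decoding problem, and we
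apply the result to ML decoding.

\begin{defn}
The \emph{generator code} consists of the signals $f_1,\dots,f_M$ with prior
probabilities $\pi_a\triangleq Q(t_a)/U$. For $\lambda>0$, let $S(\lambda)$ be
the largest probability of identifying an index $a$, drawn from $\pi$, from the
observation $\lambda f_a+z$. The prior does not change with $\lambda$.
\end{defn}

The signals $f_a$ are a half-size copy of the virtual signal points of \cite{VK}.
Hence $\lambda=1$ amounts to transmitting those points at SNR $s/4$. The function
$S$ is continuous, and it is attained by the maximum a posteriori (MAP) regions
\begin{equation}\label{eq:map}
D_a\triangleq\{v:\ell_a(v)>\ell_b(v)\text{ for all }b\ne a\},\qquad
\ell_a(v)\triangleq\ln\pi_a+\lambda\ip{f_a}{v}-\tfrac12\lambda^2t_a^2 .
\end{equation}
These regions are open, convex and disjoint.

\begin{thm}\label{thm:main}
For every set of vectors as in Sec.~\ref{sec:prelim} and every SNR,
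\begin{equation}\label{eq:main1}
2S(1)-1\le\frac PU\le2S(1).
\end{equation}
Moreover, for every $0<\delta<1$,
\begin{equation}\label{eq:main2}
e^{-\delta-1/t^2}\bigl[S(1-\delta)-2Q(\delta t)\bigr]\le\frac PU\le
\frac{S(1+\delta)}{\Phi(\delta t)} .
\end{equation}
\end{thm}

\begin{IEEEproof}
For any disjoint measurable sets $F_1,\dots,F_M$,
\begin{equation}\label{eq:disjoint}
\frac PU\ge\frac1U\sum_a\Pr(E_a\cap F_a)=\sum_a\pi_a\Pr(F_a\mid E_a).
\end{equation}
Let $z_a$ be the component of $z$ orthogonal to $u_a$. Given $E_a$, the vector
$z$ is distributed as $(t_a+\rho_{t_a})u_a+z_a$. Given the index $a$, the
observation of the generator code is distributed as $(\lambda t_a+\xi)u_a+z_a$.
In both cases the two components are independent. The two laws differ only along
$u_a$, and we compare them for three choices of the sets $F_a$.

\emph{The lower bound in \eqref{eq:main1}.} Take $F_a=D_a$ with $\lambda=1$. Fix
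$z_a$. By convexity, $I=\{r:(t_a+r)u_a+z_a\in D_a\}$ is an open interval,
possibly empty. We claim that
\[
\Pr(\rho_{t_a}\notin I)\le2\Pr(\xi\notin I).
\]
If $0\notin I$, the right-hand side is at least 1. If $0\in I$ and $r$ is the
right endpoint of $I$, the left-hand side is
$\Pr(\rho_{t_a}\ge r)\le\Pr(\rho_0\ge r)=2Q(r)$. This proves the claim. Averaging
over $z_a$ and $a$ and using \eqref{eq:disjoint} gives $1-P/U\le2(1-S(1))$.

\emph{The upper bounds.} Take
\[
F_a=\{v:\ip{u_a}{v}-t_a>\ip{u_b}{v}-t_b\text{ for all }b\ne a\}.
\]
These sets partition $\R^n$ up to a null set, and on $F_a$ an error occurs if and
only if $E_a$ occurs. So \eqref{eq:disjoint} holds with equality. A point of
$F_a$ stays in $F_a$ when it is moved in the direction $u_a$. Therefore
$g_a(r)=\Pr(ru_a+z_a\in F_a)$ is nondecreasing.

Use the sets $F_a$ to decode the generator code at $\lambda=1+\delta$, where
$\delta\ge0$. Given $a$, the probability of success is
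\[
\E g_a(t_a+\delta t_a+\xi)\ge\Phi(\delta t_a)\,\E g_a(t_a+\rho_{-\delta t_a})
\ge\Phi(\delta t)\,\E g_a(t_a+\rho_{t_a}).
\]
The first step restricts the expectation to $\xi\ge-\delta t_a$, and the second
uses the stochastic order of the overshoots. The last expectation equals
$\Pr(F_a\mid E_a)$. Hence $S(1+\delta)\ge\Phi(\delta t)P/U$. The case $\delta=0$
is the upper bound in \eqref{eq:main1}.

\emph{The lower bound in \eqref{eq:main2}.} Let $D_a$ be the regions
\eqref{eq:map} for $\lambda=1-\delta$. For a number $x<\delta t$ put
$h_a=\delta t_a-x>0$ and $F_a=D_a+h_au_a$.

These translates are still disjoint. Indeed, if $v\in F_a\cap F_b$ with $a\ne b$,
then $\ell_a-\ell_b$ is positive at $v-h_au_a$ and negative at $v-h_bu_b$.
Subtracting gives $\ip{f_a-f_b}{h_au_a-h_bu_b}<0$. But
\[
\ip{f_a-f_b}{h_au_a-h_bu_b}
=\delta(t_a-t_b)^2+(t_ah_b+t_bh_a)(1-\cos\theta_{ab})\ge0 .
\]

Now let $g_a(r)=\Pr\bigl((\lambda t_a+r)u_a+z_a\in D_a\bigr)$, so that
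$S(\lambda)=\sum_a\pi_a\int\varphi g_a$. By \eqref{eq:disjoint},
\[
\frac PU\ge\sum_a\pi_a\,\E g_a(x+\rho_{t_a})\qquad\text{for all }x<\delta t .
\]
Multiply by $\varphi(x)$ and integrate over $x<\delta t$. Substitute
$r=x+\rho_{t_a}$ and keep only $|r|<\delta t$, where $x<\delta t$ holds
automatically. This yields
\[
\frac PU\ge\sum_a\pi_a\int_{-\delta t}^{\delta t}
\E\varphi(r-\rho_{t_a})\,g_a(r)\,dr .
\]
In this range, Jensen's inequality and the moment bounds following
\eqref{eq:over} give
\[
\E\varphi(r-\rho_{t_a})=\varphi(r)\,\E e^{r\rho_{t_a}-\rho_{t_a}^2/2}
\ge\varphi(r)\,e^{-\delta-1/t^2}.
\]
The omitted range contributes at most $2Q(\delta t)$ to $S(\lambda)$, and the
bound follows.
\end{IEEEproof}

\begin{cor}\label{cor:limit}
Consider any sequence of vector sets and SNRs with $t\to\infty$.
\begin{enumerate}
\item If $S(1)\to1$, then $P/U\to1$. If $P/U\to1$, then $S(\lambda)\to1$ for
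every fixed $\lambda>1$.
\item If $\ln(U/P)=o(t^2)$, then $P=(1+o(1))\,U\,S(\lambda)$ for some sequence
$\lambda\to1$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
The first part is immediate from Theorem~\ref{thm:main}. In the second part, the
hypothesis allows us to choose $\delta\to0$ with $Q(\delta t)=o(P/U)$. Then
\eqref{eq:main2} gives $S(1-\delta)\le(1+o(1))P/U$ and
$S(1+\delta)\ge(1-o(1))P/U$. By continuity, a suitable $\lambda$ exists in
$[1-\delta,1+\delta]$.
\end{IEEEproof}

Since $U/P\le M$, the second part applies in particular when $\ln M=o(t^2)$,
however crowded the generators may be. We turn to ML decoding, and write
$P_{ML}(s)$ and $U_{ML}(s)$ for its error probability and UB.

\begin{thm}\label{thm:ml}
For every binary linear code and every $s>0$,
\[
\bigl(1-2P_{ML}(s)\bigr)\,U_{ML}(4s)\le P_{ML}(4s)\le U_{ML}(4s).
\]
For every $1<c<4$ there is a sequence of binary linear codes and SNRs $s$ with
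$P_{ML}(s)\to0$ and $P_{ML}(cs)/U_{ML}(cs)\to0$.
\end{thm}

\begin{IEEEproof}
At SNR $4s$, a nonzero codeword $x_a$ has $f_a=2\sqrt s\,x_a$. Subtracting the
observation $f_a+z$ from the constant vector $\sqrt s$ gives
$\sqrt s\,(1-2x_a)-z$. This is the channel output for $x_a$ at SNR $s$. The ML
decoder of the whole code recovers $x_a$ from it with probability $1-P_{ML}(s)$,
for each $a$. Hence $S(1)\ge1-P_{ML}(s)$, and \eqref{eq:main1} proves the first
claim.

For the second claim, consider $N$ equiprobable signals with a common squared
distance $D$. Their probability of correct decoding is
$\Pr\bigl(\sqrt{D/2}+\xi_1>\max_{2\le i\le N}\xi_i\bigr)$, with independent
standard Gaussian $\xi_i$. If $N\to\infty$ and $D/(4\ln N)\to\kappa$, it tends to
1 for $\kappa>1$ and to 0 for $\kappa<1$.

Take the simplex code of dimension $k$, whose nonzero words have weight
$w=2^{k-1}$. Let $sw=\kappa k\ln2$ with $1<\kappa<4/c$. The code has $D=4sw$, so
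$P_{ML}(s)\to0$. Its generator code at SNR $cs$ has $N=2^k-1$ and $D=csw$, so
$S(1)\to0$. Now apply the upper bound in \eqref{eq:main1}.
\end{IEEEproof}

The lower bound in \eqref{eq:main1} uses only that the $f_a$ are distinct and
nonzero. The first claim of Theorem~\ref{thm:ml} therefore holds for each
transmitted point of an arbitrary finite signal set, with the maximal error
probability in place of $P_{ML}(s)$.

\section{Angle Criterion and an Improved LP Union Bound}\label{sec:angles}

In this section we replace $S$ by sums over the edges of the angle graph.

\begin{defn}
For a set $T$ of indices and $\beta>0$, let
\[
B_T(\beta)\triangleq\sum_{a,b\in T,\ a\ne b}\sqrt{\pi_a\pi_b}\;e^{-\beta d_{ab}^2},
\]
with $d_{ab}$ as in \eqref{eq:dist}. A sequence of vector sets and SNRs is
\emph{$\beta$-separated} if there are sets $T$ with $\pi(T)\to1$ and
$B_T(\beta)\to0$.
\end{defn}

\begin{thm}\label{thm:angle}
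For every set of vectors, every SNR and every $T$,
\begin{equation}\label{eq:suff}
1-P/U\le2\bigl(1-\pi(T)\bigr)+2B_T(1/8).
\end{equation}
In particular, $P/U\to1$ along every $\frac18$-separated sequence. Conversely, if
$t\to\infty$ and $P/U\to1$, then the sequence is $\beta$-separated for every
$\beta>\frac14$.
\end{thm}

\begin{IEEEproof}
Decode the generator code by the MAP rule restricted to $T$. By the Bhattacharyya
bound, the probability that $a\in T$ is sent and $b\in T$ is preferred to it is
at most $\sqrt{\pi_a\pi_b}\,e^{-d_{ab}^2/8}$. Hence
$1-S(1)\le1-\pi(T)+B_T(1/8)$, and \eqref{eq:main1} gives \eqref{eq:suff}.

For the converse we may assume $M\ge2$. Put $\lambda=2\sqrt\beta>1$. By
Corollary~\ref{cor:limit}, $\varepsilon\triangleq\sqrt{1-S(\lambda)}\to0$, and we
may assume $\varepsilon<\frac14$. Let $D_a$ be the regions \eqref{eq:map}, and
let $T$ consist of the indices with
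$\Pr(\lambda f_a+z\notin D_a)\le\varepsilon$. Markov's inequality gives
$\pi(T)\ge1-\varepsilon$.

We smooth the regions by a part of the noise, as is done in converses based on
reverse hypercontractivity \cite{LHV}. Let $q_a$ be the density of
$\lambda f_a+z/\sqrt2$, and let $\psi_a(v)=\Pr(v+z/\sqrt2\in D_a)$. Then
$0<\psi_a<1$ for $a\in T$, and $\sum_a\psi_a\le1$. By the Cauchy--Schwarz
inequality,
\[
\Bigl(\sum_{a\in T}\sqrt{\pi_aq_a}\Bigr)^2\le\sum_{a\in T}\frac{\pi_aq_a}{\psi_a}.
\]
We have $\int\sqrt{q_aq_b}=e^{-\lambda^2d_{ab}^2/4}=e^{-\beta d_{ab}^2}$.
Integration therefore gives
\begin{equation}\label{eq:cs}
\pi(T)+B_T(\beta)\le\sum_{a\in T}\pi_a\,\E\frac1{\Phi(h_a(z))},\qquad
h_a(v)\triangleq\Phi^{-1}\bigl(\psi_a(\lambda f_a+v/\sqrt2)\bigr).
\end{equation}

The function $h_a$ has the form $\Phi^{-1}(\Pr(v+z\in F))$ for a fixed set $F$,
so it is 1-Lipschitz by the Neyman--Pearson lemma. Also
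$\E Q(h_a(z))=\Pr(\lambda f_a+z\notin D_a)\le\varepsilon$. Hence the median of
$h_a(z)$ is at least $\mu\triangleq Q^{-1}(2\varepsilon)$, and $\mu\to\infty$. By
\eqref{eq:conc}, $h_a(z)$ stochastically dominates $\mu-\max(\xi,0)$. Each
expectation in \eqref{eq:cs} is therefore at most
\[
\E\frac1{\Phi(\mu-\max(\xi,0))}.
\]
This is finite for every $\mu>0$, because $\varphi(x)/\Phi(\mu-x)=O(xe^{-\mu x})$
as $x\to\infty$. By dominated convergence it tends to 1 as $\mu\to\infty$. Thus
$B_T(\beta)\to0$.
\end{IEEEproof}

The next two examples show that neither constant can be improved. Both use all
generators of a fundamental cone, and both have $t\to\infty$.

\begin{example}
Fix $\beta<\frac14$. Let $H$ consist of $N$ disjoint checks of weight two on $2N$
bits. It has $N$ orthogonal generators of equal pseudo-weight. Choose
$t^2=2\kappa\ln N$ with $1<\kappa<1/(4\beta)$. The error events are independent
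and $U\to0$, so $P/U\to1$. But $d_{ab}^2=2t^2$, and
$B_T(\beta)\sim N^{1-4\kappa\beta}\to\infty$ whenever $\pi(T)\to1$. The sequence
is not $\beta$-separated.
\end{example}

\begin{example}
Fix $\beta>\frac18$. Take bits $x_1,\dots,x_k,v_1,\dots,v_L$ and the checks
$x_i+x_{i+1}$ for $i<k$ and $x_1+x_2+v_j$ for $j\le L$. In the cone the first $k$
entries have a common value $x$, and the others range freely over $[0,2x]$. The
generators are $(1,\dots,1,2a)$ with $a\in\{0,1\}^L$. Their pseudo-weights are
$k+4|a|^2/(k+4|a|)$, where $|a|$ is the Hamming weight.

Let $k\to\infty$ with $L$ and $s$ fixed. Then $\pi$ becomes uniform and
$d_{ab}^2\to4s|a\oplus b|$, so the generator code tends to a cube. With
$T=\{0,1\}^L$,
\[
S(1)\to\Phi(\sqrt s)^L,\qquad B_T(\beta)\to(1+e^{-4\beta s})^L-1 .
\]
Take $s=2\kappa\ln L$ with $1/(8\beta)<\kappa<1$. Both limits tend to zero as
$L\to\infty$. If $k$ grows fast enough with $L$, the sequence is
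$\beta$-separated, and yet $P/U\to0$ by \eqref{eq:main1}.
\end{example}

For crowded generators, Theorem~\ref{thm:main} also gives an explicit upper
bound. Like the bound of \cite{GB}, it takes $O(M^2)$ operations once the angles
are known.

\begin{thm}\label{thm:improved}
Let $p>1$ and $\nu_a\triangleq\sum_b(\pi_b/\pi_a)\,e^{-pd_{ab}^2/2}$. For every
set of vectors and every SNR,
\[
P\le2U\Bigl(\sum_a\pi_a\nu_a^{1-p}\Bigr)^{1/p}.
\]
\end{thm}

\begin{IEEEproof}
We use H\"older's inequality in the manner of Arimoto's converse \cite{Arimoto}.
Let $q=p/(p-1)$, let $D_a$ be the regions \eqref{eq:map} for $\lambda=1$, and put
$c_a=\Pr(f_a+z\in D_a)$. Under $f_b+z$, the likelihood ratio of $f_a+z$ has
$p$-th moment $e^{p(p-1)d_{ab}^2/2}$. Hence
$c_a^q\,e^{-pd_{ab}^2/2}\le\Pr(f_b+z\in D_a)$. Multiplying by $\pi_b$ and summing
over $a$ and $b$ gives $\sum_a\pi_a\nu_ac_a^q\le1$. A second application of
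H\"older's inequality gives
$S(1)=\sum_a\pi_ac_a\le(\sum_a\pi_a\nu_a^{1-p})^{1/p}$. Now use \eqref{eq:main1}.
\end{IEEEproof}

\section{Dominant Error Events of Hamming Codes}\label{sec:hamming}

In this section $H_m$ is the parity-check matrix with $m\ge2$ rows of the Hamming
code of length $n=2^m-1$. We identify its columns with the nonempty subsets of
the rows. Vectors of the cone are normalized by $\|\omega\|_1=1$, so that
$w_p(\omega)=1/\|\omega\|_2^2$.

\begin{defn}
A \emph{triple} is a vector with the value $\frac13$ on three columns, such that
no row meets exactly one of them, and with zeros elsewhere. Let $I$ be a nonempty
set of rows, and let $\omega'$ be a vector indexed by the nonempty subsets $V$ of
the remaining rows. The \emph{extension} of $\omega'$ by the \emph{block} $I$ has
the value $\frac12$ on the column $I$, the value $\omega'_V/2$ on each column
$I\cup V$, and zeros elsewhere. A \emph{chain vector} of depth $j\ge0$ is
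obtained from a triple by $j$ successive extensions.
\end{defn}

A triple satisfies \eqref{eq:cone}, and an extension preserves \eqref{eq:cone}.
An extension also divides the \emph{deficiency} $\frac13-\|\omega\|_2^2$ by four.
Thus all chain vectors lie in $\K(H_m)$ and have pseudo-weight 3. A triple needs
at least two rows, so the depth is at most $m-2$. All entries of a chain vector
are therefore multiples of $\eta\triangleq1/(3\cdot2^{m-2})$.

\begin{thm}\label{thm:hamming}
Let $P$ and $U$ be the LP error probability and the LP union bound of $H_m$.
\begin{enumerate}
\item The minimal-weight generators are exactly the chain vectors. Their number
$G_m$ is given by $G_0=G_1=0$ and
\begin{equation}\label{eq:count}
G_m=\frac{5^m-3^{m+1}+2^{m+1}}6+\sum_{i=1}^m\binom miG_{m-i}.
\end{equation}
\item Uniformly for $64m\le s\le n^2$,
\begin{equation}\label{eq:hamP}
\ln\frac P{Q(\sqrt{3s})}=m\ln\ln\frac sm+O(m).
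\end{equation}
\item Fix $0<\varepsilon<2$. If $m\to\infty$ and $64m\le s\le n^{2-\varepsilon}$,
then $U/P\ge2^{(\varepsilon^2/16-o(1))m^2}$.
\item If $s/(nm)^2\to\infty$, then $P\sim U\sim G_m\,Q(\sqrt{3s})$.
\end{enumerate}
\end{thm}

The proof rests on the fact that a vector of small deficiency is close to a chain
vector. For the sake of the induction we allow additional columns.

\begin{lem}\label{lem:stab}
Let $H$ be a binary matrix with $m\ge0$ rows. Let $A$ be a set of its columns
that consists of every nonzero vector exactly once. Let $\omega\in\K(H)$ with
$\|\omega\|_1=1$, and put $\Delta=\frac13-\sum_{i\in A}\omega_i^2$. If $m\le1$,
then $\Delta\ge\frac1{12}$. If $m\ge2$, then $\Delta\ge0$, and some chain vector
$c$ supported on $A$ satisfies $\|\omega-c\|_1\le24\sqrt\Delta$.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:cone}, every entry in $A$ is at most $\frac12$. This settles
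$m\le1$. Let $m\ge2$ and argue by induction.

Let $x$ be the largest entry in $A$, attained at the column $I$, and put
$\sigma=1-2x$. Let $A'$ consist of the columns of $A$ that strictly contain $I$.
Let $A''$ consist of those that do not contain $I$, and let $\mu$ be the sum of
the entries in $A''$. Each column of $A''$ misses a row of $I$, so by
\eqref{eq:cone} its entry is at most $\sigma$.

Delete the rows of $I$ and the column $I$, and divide the remaining entries by
$1-x$. The resulting vector $\omega'$ satisfies the hypotheses of the lemma, with
$A'$ in place of $A$ and with some value $\Delta'\ge0$. In particular, the
entries of $\omega$ in $A'$ are at most $(1-x)/2$. There are three cases.

\emph{Case 1: $x>\frac13$ and $\mu\le x/2$.} Since
$\frac13-x^2-\frac13(1-x)^2=\frac23x\sigma$,
\begin{equation}\label{eq:case1}
\Delta\ge\sigma\bigl(\tfrac23x-\mu\bigr)+(1-x)^2\Delta'
\ge\frac\sigma{18}+(1-x)^2\Delta'.
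\end{equation}

\emph{Case 2: $x>\frac13$ and $\mu>x/2$.} All other entries in $A$ are below
$\frac13$, and
\[
\sum_{i\in A}\omega_i^2\le x^2+\frac{1-x}2(1-x-\mu)+\sigma\mu
\le x^2+\frac{(1-x)^2}2-\frac{x(3x-1)}4 .
\]
Hence $\Delta\ge\frac34(x-\frac13)(\frac23-x)\ge\frac18(x-\frac13)$.

\emph{Case 3: $x\le\frac13$.} Here $\Delta\ge\frac13-x$.

In all cases $\Delta\ge0$. If $\Delta\ge\frac1{144}$, every chain vector is
within distance $2\le24\sqrt\Delta$ of $\omega$. Assume then that
$\Delta<\frac1{144}$.

In Case 1, $\Delta'\le4\Delta<\frac1{12}$, so at least two rows remain. Let $c'$
be the chain vector that the induction gives for $\omega'$, and let $c$ be its
extension by $I$. By \eqref{eq:case1},
\[
\|\omega-c\|_1\le\sigma+24(1-x)\sqrt{\Delta'}
\le\sigma+24\sqrt{\Delta-\sigma/18}\le24\sqrt\Delta .
\]
The last step holds because $\sqrt\Delta-\sqrt{\Delta-\sigma/18}\ge\sigma/3$ for
$\Delta<\frac1{144}$.

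In Cases 2 and 3, form $c$ by rounding each entry in $A$ to the nearer of $0$ and
$\frac13$, and each other entry to $0$. Consider the identity
\[
\Delta=\sum_{i\in A}\omega_i\bigl(\tfrac13-\omega_i\bigr)
+\tfrac13\sum_{i\notin A}\omega_i .
\]
At most one entry in $A$ exceeds $\frac13$. It does so by at most $8\Delta$, and
its term is at least $-4\Delta$. Every other term is at least
$|\omega_i-c_i|/6$. Therefore $\|\omega-c\|_1\le38\Delta<\frac13$.

The inequalities \eqref{eq:cone} have coefficients $0,\pm1$, and their slacks at
$c$ are multiples of $\frac13$. So is $\|c\|_1$. It follows that $c\in\K(H)$ and
$\|c\|_1=1$, which makes $c$ a triple. Finally, $38\Delta\le24\sqrt\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hamming}]
\emph{Part 1.} By Lemma~\ref{lem:stab}, the maximum of $\|\omega\|_2^2$ on the
polytope $\{\omega\in\K(H_m):\|\omega\|_1=1\}$ is $\frac13$, and it is attained
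exactly at the chain vectors. The function is strictly convex, so these are
vertices, that is, generators.

On an ordered triple of columns, each row shows one of the patterns 000, 110,
101, 011, 111. Removing the choices with two equal columns leaves
$5^m-3\cdot3^m+2\cdot2^m$ choices, none of which has a zero column. Division by
six gives the known number of stopping sets of size three \cite{AW}. Any other
chain vector has a unique entry $\frac12$, which determines its block $I$. This
proves \eqref{eq:count}.

\emph{Part 2, lower bound.} Let $J=\lfloor\log_4(s/(16m))\rfloor$. Then
$1\le J\le m-2$ and $\ln J=\ln\ln(s/m)+O(1)$.

For each ordered partition $(I_1,\dots,I_J)$ of the first $m-2$ rows into
nonempty blocks, take the chain vector that has the value $2^{-i}$ on
$I_1\cup\dots\cup I_i$ and ends with the unique triple of the last two rows. This
gives a subgroup $T$ of
\[
|T|\ge J!\,J^{m-2-J}\ge J^{m-2}e^{-J}
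\]
generators, for each of which $f=3\sqrt s\,\omega$.

Suppose that two partitions first differ in block $i$. The column that has the
value $2^{-i}$ in one vector has at most $2^{-i-1}$ in the other. Hence
$d_{ab}^2\ge9s\,4^{-i-1}\ge32m\,4^{J-i}$. For a given partition there are at most
$(J-i+1)^m$ such partners. For the subgroup, with its uniform prior,
\[
B_T(1/8)\le\sum_{l\ge0}\bigl((l+1)\,e^{-4^{l+1}}\bigr)^m<0.02 .
\]
Applying \eqref{eq:suff} to the subgroup gives $P\ge0.96\,|T|\,Q(\sqrt{3s})$.

\emph{Part 2, upper bound.} Form a set $\mathcal N$ from all chain vectors of
depth less than $J$, together with one representative of the deeper ones for each
choice of the columns that carry $2^{-1},\dots,2^{-J}$. There are at most
$(j+5)^m$ chain vectors of depth $j$, and at most $(J+1)^m$ representatives. So
$|\mathcal N|\le(J+1)(J+4)^m$. Every chain vector is within $\ell_1$-distance
$2^{1-J}\le16\sqrt{m/s}$ of $\mathcal N$.

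Divide the generators into classes according to a nearest point
$c\in\mathcal N$ and the integer $l=\lfloor s\Delta\rfloor$, where $\Delta$ is
the deficiency. Within a class, Lemma~\ref{lem:stab} gives
\[
\sqrt s\,\|\omega-c\|_1\le16\sqrt m+24\sqrt{l+1},\qquad
\|\omega\|_2^2\le\tfrac13-l/s .
\]
The class causes an error when $h(z)\triangleq\max_\omega\ip{\omega}{z}\ge\sqrt s$.
The function $h$ is $\sqrt{1/3-l/s}$-Lipschitz. Since $\E\ip cz=0$ and
$\E\|z\|_\infty\le\sqrt{2\ln(2n)}\le2\sqrt m$,
\[
\sqrt s\,\E h(z)\le32m+48\sqrt{m(l+1)} .
\]
Markov's inequality and \eqref{eq:conc} with $r=3\sqrt s$ now give
\[
\Pr\bigl(h(z)\ge\sqrt s\bigr)\le
\exp\Bigl(-\tfrac32s-\tfrac92l+96m+144\sqrt{m(l+1)}\Bigr).
\]
Summing over $l$ and $c$ yields $P\le J^me^{-3s/2+O(m)}$. For $s\le n^2$ we have
$e^{-3s/2}\le e^{O(m)}Q(\sqrt{3s})$, and \eqref{eq:hamP} follows.

\emph{Part 3.} Let $j=\lceil\log_4s\rceil$, $k=m-j\ge\varepsilon m/2-1$ and
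$L=\lceil k/2\rceil$. For large $m$ we have $L\ge3$. We first construct
generators of $H_k$.

Take $L$ base columns, and for $i<L$ let row $i$ meet exactly the base columns
$i$ and $i+1$. This makes the base columns distinct and nonzero. Let each of the
other $k-L+1$ rows meet an arbitrary subset of the base columns. Give each base
column the value 1. For each of those other rows, give its unit column the size
of its subset. Set all remaining entries to zero. This vector satisfies
\eqref{eq:cone}. Normalize it, and extend it $j$ times by blocks of one row.

The result has a tight inequality in every row. Together with the zero entries,
these inequalities determine the vector up to scale, so it is a generator of
$\K(H_m)$. Different subsets give different supports. We obtain
$2^{L(k-L+1)}\ge2^{k^2/4}$ generators of deficiency at most
$4^{-j}/3\le1/(3s)$. Each of them has $t_a^2\le3s+4$. Hence
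$U\ge2^{k^2/4-O(1)}Q(\sqrt{3s})$, while Part~2 gives
$P\le2^{O(m\log m)}Q(\sqrt{3s})$.

\emph{Part 4.} We first bound the number of generators. Restrict the parity
inequalities that are tight at a generator to its support. Their rank is one less
than the size of the support. Each row contributes at most one to this rank.
Indeed, if a row meets the support and has two tight inequalities, then it meets
the support in exactly two columns, and the two linear forms are opposite. So the
support has at most $m+1$ elements. The generator is determined by its support
and by at most one tight inequality in each row. Thus
$M\le(n+1)^{m+1}(m+2)^m=2^{O(m^2)}$.

Next, let $\omega$ be a generator and $c$ a chain vector with
$\|\omega-c\|_1<\eta$. The slacks of \eqref{eq:cone} at $c$ are multiples of
$\eta$. So every inequality that is tight at $\omega$ is tight at $c$, which
forces $\omega=c$. By Lemma~\ref{lem:stab}, every generator that is not a chain
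vector has $\Delta\ge(\eta/24)^2$, and therefore
\[
t_a^2=\frac s{1/3-\Delta}\ge3s+9s\Delta\ge3s+\frac s{36\cdot4^m}.
\]
By \eqref{eq:over} and the assumption on $s$, these generators together
contribute $o(Q(\sqrt{3s}))$ to $U$. Hence $U\sim G_mQ(\sqrt{3s})$, and the set
$T$ of chain vectors has $\pi(T)\to1$. Distinct chain vectors have
$d_{ab}^2\ge9s\eta^2=16s/4^m$. So $B_T(1/8)\le Me^{-2s/4^m}\to0$, and
\eqref{eq:suff} gives $P/U\to1$.
\end{IEEEproof}

\section{Results and Discussion}\label{sec:discussion}

The recursion \eqref{eq:count} gives the following values.
\[
\begin{array}{c|ccccc}
n & 7 & 15 & 31 & 63 & 127\\ \hline
G_m & 13 & 127 & 1{,}185 & 11{,}551 & 122{,}633
\end{array}
\]
The values for $n=31$ and $n=63$ agree with the counts reported in \cite{GB} for
BCH[31,26,3] and BCH[63,57,3]. The smallest angle reported there for the latter
code, $5.85^\circ$, also has a simple explanation. Take two chain vectors with
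nonzero entries proportional to $(24,12,6,3,1,1,1)$ and $(24,12,6,2,2,2)$. They
can be placed so that they differ by $(1,-1,1,1,-2)$ on five columns. Their angle
is then $\arccos(191/192)\approx5.85^\circ$.

Hamming codes separate the two decoders sharply. Neither decoder fails when all
received values are positive, so both error probabilities are at most
$nQ(\sqrt s)$, which tends to zero for $s\ge2\ln n$. By Theorem~\ref{thm:ml}, the
ML union bound is asymptotically exact for $s\ge8\ln n$. The LP union bound is
still too large by a factor $n^{\Omega(\log n)}$ at $s=n^{2-\varepsilon}$. In the
range of \eqref{eq:hamP}, the chain vectors of depth about $\log_4(s/m)$ account
for the LP error probability up to a factor polynomial in $n$. This dominant
subgroup changes with the SNR, gaining one level for every 6~dB.

The factor 4 in Theorem~\ref{thm:ml} is the classical ratio between the capacity
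and the critical rate of orthogonal signals \cite{Gal68}. The theorem shows that
no linear code needs a larger margin. De Caen's inequality does not reach this
factor. For the simplex code, $\Pr(E_b\mid E_a)=e^{-(1+o(1))t^2/6}$, so that
inequality certifies exactness only beyond six times the threshold SNR. Note also
that $P_{ML}(s)$ in Theorem~\ref{thm:ml} may be replaced by any upper bound on
it. The weight spectrum alone can therefore certify the accuracy of its own UB.

The results have limits. The lower bound in \eqref{eq:main2} gives no information
when $S(1-\delta)\le2Q(\delta t)$, so we do not determine $P/U$ when it is
exponentially small in $t^2$. The quantity $S$ is a multidimensional integral,
and its pairwise substitutes in Sec.~\ref{sec:angles} need a list of the
generators. Theorem~\ref{thm:hamming} does not cover redundant checks, and the
constant in its $O(m)$ term is too large for numerical use.

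\section{Conclusions}\label{sec:conclusions}

We have related the loss of the union bound on the AWGN channel to the decoding
of the generators themselves, at one quarter of the SNR. For ML decoding this
auxiliary problem is no harder than the original one at that SNR. The UB of every
binary linear code is therefore asymptotically exact 6~dB above any SNR at which
the error probability vanishes. For LP decoding with vanishing error probability,
the angle graph decides exactness up to a factor of two in the separation
constant. Hamming codes show that the margin needed by the LP decoder is
unbounded. Two problems remain open: to determine the loss when it is exponential
in $t^2$, and to find the smallest ML margin for binary codes with a given
threshold SNR.

\end{document}
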